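\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\Tal}{Tal}
\newcommand{\um}{\underline{m}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\LARGE\bf The Talmud Rule and the Nucleolus of Cooperative Export Games: A Sharp Approximation Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Small and medium-sized enterprises (SMEs) can meet a minimum quantity commitment by exporting together, sometimes with the help of loss-making ``complementary'' members. Guardiola, Hezarkhani and Meca model such consortia as cooperative export games. We observe that every nucleolus they report is a division by the Talmud bankruptcy rule, and we ask how far this coincidence extends. The answer depends on a number $\gamma$, which is at most the export loss of a single complementary SME that the optimal plan leaves idle. In every cooperative export game, the nucleolus is the Talmud division for claims within $\gamma$ of the firms' marginal contributions to the export plan. If no complementary SME is idle, this gives the core and the nucleolus in closed form. In general, with $n$ firms, solving $n+1$ export problems gives a Talmud division whose mean absolute deviation from the nucleolus is at most $\gamma/2$. This takes polynomial time when the number of complementary SMEs is bounded. The constant is optimal: unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm on binary-encoded data guarantees $(1/2-\eps)\gamma$ for any fixed $\eps>0$, even with only two complementary SMEs.
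\end{abstract}

\section{Introduction}

An export licence often comes with a minimum quantity commitment (MQC) and a penalty for shipping less. Firms that are too small to honour the commitment can pool their volumes, but must then agree on how to share the profit. \citet{GHM} formalize this problem as a \emph{cooperative export game} (CE-game). Its \emph{essential} SMEs earn a non-negative margin on their exports. Its \emph{complementary} SMEs export at a loss, but their volume may save a larger penalty. The authors prove that the core is non-empty and design rules that compensate complementary exporters. They use the nucleolus as a benchmark, while noting that it is difficult to compute.

Their benchmark follows a pattern that appears to have gone unnoticed. In their Example~3, four firms share a profit of $169$, and the marginal contributions are $(59,65,65,30)$. Treat these numbers as claims on an estate of $169$. The bankruptcy rule that \citet{AM} extracted from the Talmud awards $(46.5,52.5,52.5,17.5)$, which is exactly the reported nucleolus. The same happens in every other example for which a nucleolus is given. Yet bankruptcy games are convex, and CE-games need not be. \emph{To what extent is an export consortium a bankruptcy problem?}

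We show that the only obstruction comes from complementary SMEs that do \emph{not} export in the optimal plan. These idle firms receive nothing in the core, but they can replace others, and their capacity comes in indivisible lots. Their effect is measured by a number $\gamma$ that is no larger than the export loss of one of them. Our results are as follows.

\begin{enumerate}
\item In every CE-game, the core lies between the cores of two bankruptcy problems whose claims differ by at most $\gamma$ per firm. The nucleolus is the Talmud division for intermediate claims (Theorem~\ref{th:structure}). Without idle SMEs, both have closed forms (Corollary~\ref{cor:exact}).
\item The Talmud division for the lower claims is in the core, and gives every firm at least its nucleolus payoff minus $\gamma$. The Talmud division for the midpoint claims has mean absolute error at most $\gamma/2$ (Theorem~\ref{th:rules}). Both take polynomial time when the number of complementary SMEs is bounded.
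\item For each fixed $\eps>0$, achieving mean absolute error $(1/2-\eps)\gamma$ is NP-hard. This holds with two complementary SMEs, when every coalition value is easy to compute. It is even NP-hard to tell whether a given firm receives almost none or almost half of the profit (Theorem~\ref{th:hard}).
\end{enumerate}
Thus, in terms of worst-case mean error in units of $\gamma$, no efficient algorithm improves on the Talmud rule unless $\mathrm{P}=\mathrm{NP}$.

Section~2 reviews related work, and Sections~3 and~4 fix the notation and the model. Section~5 derives the claims of the SMEs, and Section~6 turns them into allocation rules. Section~7 gives the matching hardness result. Section~8 presents examples and Section~9 concludes. The proofs are in the Appendix.

\section{Literature Review}

The closest work is \citet{GHM}. They show that selecting the exporters is NP-hard, and that dividing the profit in proportion to the margins of the essential SMEs is stable. They also propose two taxes that transfer profit to complementary exporters. They compute the nucleolus only in examples. We know of no later description of the core or the nucleolus of CE-games.

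Bankruptcy games go back to \citet{ONeill}, and \citet{AM} prove that their nucleolus is the Talmud rule. \citet{Quant} extend the formula to compromise stable games, and \citet{Gong} study it for games whose core is described by individual lower and upper bounds. Once the core in Corollary~\ref{cor:exact} is known, the nucleolus formula there can also be derived from this theory. \citet{EF} show that, in balanced games, the Talmud rule gives the 1-nucleolus, which considers only singletons and their complements. They give sufficient conditions for it to equal the nucleolus. These results concern exact coincidence, which fails in general CE-games (Example~\ref{ex:idle}). We bound the discrepancy and determine the best bound that an efficient algorithm can achieve. Our method for the upper bound builds on the link between the kernel and the contested garment principle in \citet{AM}, and on the bisection property of \citet{MPS}.

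On the computational side, \citet{Elkind} prove that the nucleolus of a weighted voting game is NP-hard to compute, or to approximate within a constant factor. That result rests on deciding whether a payoff is zero, and so does not by itself exclude a small additive error. \citet{Pashkovich} and \citet{KT} give pseudo-polynomial algorithms for weighted voting games and for games governed by dynamic programs. Our lower bound is additive and is matched by an explicit formula. Its proof uses a system of equations for games with a veto player, in the spirit of \citet{AF}. It also relies on the nucleolus being exponentially sensitive to coalition values. For general games we recall such sensitivity from a preprint of Ebert and Ellerbrock, which we mention from memory and do not use.

\section{Preliminaries on cooperative games and bankruptcy}

Let $N=\{1,\dots,n\}$. We write $x(S)=\sum_{i\in S}x_i$ and $t^+=\max\{t,0\}$, and abbreviate $S\cup\{i\}$ and $S\setminus\{i\}$ to $S+i$ and $S-i$. A game is a function $v:2^N\to\mathbb{R}$ with $v(\emptyset)=0$. Its core is
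\[
Core(N,v)=\{x\in\mathbb{R}^N: x(N)=v(N),\ x(S)\ge v(S)\text{ for all }S\subseteq N\}.
\]
The excess of $S$ at $x$ is $x(S)-v(S)$. The nucleolus $\eta$ is the efficient and individually rational allocation that lexicographically maximizes the vector of excesses arranged in non-decreasing order \citep{Schmeidler}. We use the following standard fact \citep{Schmeidler,MPS}. If the core is non-empty, then $\eta$ belongs to it and
\begin{equation}\label{eq:kernel}
e_{ij}=e_{ji}\quad\text{for all }i\ne j,\qquad\text{where } e_{ij}=\min\{\eta(S)-v(S): i\in S,\ j\notin S\}.
\end{equation}

A bankruptcy problem consists of claims $d\in\mathbb{R}^N_+$ and an estate $E$ with $0\le E\le d(N)$. The core of the associated bankruptcy game is
\[
\mathcal{B}(E,d)=\{x\in\mathbb{R}^N: x(N)=E,\ 0\le x_i\le d_i\text{ for all }i\}.
\]
The Talmud rule is defined by
\[
\Tal_i(E,d)=\begin{cases}\min\{d_i/2,\lambda\}&\text{if }E\le d(N)/2,\\ d_i-\min\{d_i/2,\lambda\}&\text{if }E> d(N)/2,\end{cases}
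\]
where $\lambda\ge0$ makes the awards sum to $E$. It can be computed by sorting the claims. The formula shows that each award is non-decreasing in $E$ and is at least $\min\{d_i/2,E/n\}$.

\section{Model}

We use the model of \citet{GHM}. A \emph{CE-situation} has a unit revenue $p\ge0$, an MQC $\um>0$ and a unit under-supply penalty $r^u\ge0$. SME $i$ has a capacity $0<Q_i<\um$ and a fixed export cost $c_i\ge0$. Its margin and its under-supply adjusted margin are
\[
\Delta_i=pQ_i-c_i,\qquad \delta_i=\Delta_i+r^uQ_i .
\]
The essential, potential and complementary members of a coalition $S$ are, respectively,
\[
S^E=\{i\in S:\Delta_i\ge0\},\qquad S^P=\{i\in S:\delta_i\ge0\},\qquad S^C=S^P\setminus S^E .
\]
If the members of $R$ export their full capacities under one commitment, the profit is
\[
f(R)=\Delta(R)-r^u\,(\um-Q(R))^+ .
\]
A coalition chooses its exporters and may also decline to commit. The CE-game is therefore
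\[
v(S)=w(S)^+,\qquad\text{where } w(S)=\max_{R\subseteq S}f(R).
\]
Thus $w(S)$ is the best profit of $S$ given that it commits, and it may be negative.

For $i\notin R$ we have
\begin{equation}\label{eq:marg}
f(R+i)-f(R)=\Delta_i+r^u\min\{Q_i,(\um-Q(R))^+\}\in[\Delta_i,\delta_i].
\end{equation}
Hence $w(S)$ is attained by some $R$ with $S^E\subseteq R\subseteq S^P$. We call such a maximizer an \emph{optimal plan} for $S$, and we fix an optimal plan $R^N$ for $N$.

We assume $v(N)>0$, since otherwise $v$ is identically zero. Then $v(N)=w(N)\le\Delta(N^E)$. In computational statements, all data are rational numbers encoded in binary.

\section{Claims in an Export Consortium}

\begin{definition}
An SME in $N^C\setminus R^N$ is \emph{idle}. The \emph{idle gap} is
\[
\gamma=\max_{k\in N^C\setminus R^N}\min\{-\Delta_k,\delta_k\},
\]
with $\gamma=0$ if no SME is idle. The \emph{upper} and \emph{lower claims} of SME $i$ are
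\[
U_i=w(N)-w(N-i),\qquad L_i=\max\{0,\ \Delta_i,\ U_i-\gamma\}.
\]
\end{definition}

The number $\min\{-\Delta_k,\delta_k\}$ is the distance from $c_k$ to the nearer end of the range of costs for which $k$ is complementary. Note that $\gamma$ is a maximum over the idle firms, not a sum. The upper claim is the marginal contribution to the export plan. Truncating it at $v(N)$ gives the usual marginal contribution $v(N)-v(N-i)$.

In a convex game, a player contributes most to the grand coalition. For committed consortia the opposite is true, up to the idle gap.

\begin{lemma}\label{lem:exchange}
For all $i\in N$ and $S\subseteq N-i$, we have $w(S+i)-w(S)\ge L_i$. In particular, $U_i-\gamma\le L_i\le U_i$.
\end{lemma}

Since $L(N)\ge\Delta(N^E)\ge v(N)$, both claim vectors define bankruptcy problems with estate $v(N)$. They locate the core and the nucleolus.

\begin{theorem}\label{th:structure}
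Let $(N,v)$ be a CE-game with nucleolus $\eta$.
\begin{description}
\item[(i)] $\mathcal{B}(v(N),L)\subseteq Core(N,v)\subseteq\mathcal{B}(v(N),U)$.
\item[(ii)] There are claims $d$ with $L\le d\le U$ such that $\eta=\Tal(v(N),d)$.
\end{description}
\end{theorem}

The two bankruptcy problems coincide when $\gamma=0$. This is the case whenever the MQC is demanding enough that all potential SMEs export, a condition that can be read from the data.

\begin{corollary}\label{cor:exact}
Let $\bar s=(Q(N^P)-\um)^+$. The set $N^P$ is an optimal plan for $N$ if and only if $r^u\bar s\le\delta_k$ for every $k\in N^C$. In that case
\[
Core(N,v)=\mathcal{B}(v(N),U),\qquad \eta=\Tal(v(N),U),
\]
where $U_i=\max\{\Delta_i,\delta_i-r^u\bar s\}$ for $i\in N^P$ and $U_i=0$ otherwise. Moreover, the largest total payoff of the complementary SMEs in the core is then $\min\{v(N),U(N^C)\}$.
\end{corollary}

\section{Talmud Rules for Export Consortia}

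When $\gamma>0$, the claims $d$ in Theorem~\ref{th:structure} are not explicit, so we need to know how errors in claims affect awards. Part (i) of the next lemma is the contested garment characterization of \citet{AM}.

\begin{lemma}\label{lem:talmud}
Let $(E,d)$ and $(E,d')$ be bankruptcy problems, and let $\zeta\ge0$.
\begin{description}
\item[(i)] $\Tal(E,d)$ is the only vector $x$ with $x(N)=E$ and
\begin{equation}\label{eq:cg}
\min\{x_i,d_j-x_j\}=\min\{x_j,d_i-x_i\}\quad\text{for all }i\ne j.
\end{equation}
\item[(ii)] If $0\le d'_j-d_j\le\zeta$ for all $j$, then $\Tal_i(E,d)\ge\Tal_i(E,d')-\zeta$ for all $i$.
\item[(iii)] If $|d'_j-d_j|\le\zeta$ for all $j$, then $\sum_{i}|\Tal_i(E,d')-\Tal_i(E,d)|\le n\zeta$.
\end{description}
\end{lemma}

Define the \emph{stable Talmud rule} and the \emph{midpoint Talmud rule} by
\[
\tau^{\rm st}=\Tal(v(N),L),\qquad \tau^{\rm mid}=\Tal\Big(v(N),\frac{L+U}{2}\Big).
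\]

\begin{theorem}\label{th:rules}
Let $(N,v)$ be a CE-game with nucleolus $\eta$.
\begin{description}
\item[(i)] The allocation $\tau^{\rm st}$ is in the core. For every $i\in N$,
\[
\tau^{\rm st}_i\ge\eta_i-\gamma\qquad\text{and}\qquad \tau^{\rm st}_i\ge\min\{L_i/2,\ v(N)/n\}.
\]
\item[(ii)] The allocation $\tau^{\rm mid}$ satisfies
\[
\frac1n\sum_{i\in N}|\tau^{\rm mid}_i-\eta_i|\le\frac{\gamma}{2}.
\]
\item[(iii)] Both allocations can be computed in polynomial time from optimal plans for $N$ and for the $n$ coalitions $N-i$. They can be computed from the data in time $2^{|N^C|}$ times a polynomial.
\end{description}
\end{theorem}

The stable rule pays every complementary exporter whose upper claim exceeds $\gamma$, and it requires no choice of a tax rate. The midpoint rule is an estimate of the nucleolus, and we do not claim that it lies in the core.

With many complementary SMEs, optimal plans are NP-hard to find \citep{GHM}. The knapsack rounding of \citet{IK} avoids this, provided the error is measured against the largest complementary loss
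\[
\Gamma=\max_{k\in N^C}(-\Delta_k)\ \ge\ \gamma\qquad(\Gamma=0\text{ if }N^C=\emptyset).
\]

\begin{proposition}\label{prop:round}
Given any CE-situation and a rational $\eps\in(0,1)$, a vector $y$ with $\frac1n\sum_i|y_i-\eta_i|\le(\frac12+\eps)\Gamma$ can be computed in time polynomial in the input size and $1/\eps$.
\end{proposition}

\section{Optimality of the Talmud Rule}

The midpoint rule looks at only $n+1$ coalitions. One might expect to gain accuracy by examining more of them, especially as knapsack problems can be approximated arbitrarily well. In the worst case this is not so.

\begin{theorem}\label{th:hard}
Fix $\eps\in(0,1/4)$. Consider CE-situations with exactly two complementary SMEs and $\gamma=\Gamma$.
\begin{description}
\item[(i)] Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm returns, for every such situation, a vector $y$ with
\[
\frac1n\sum_{i\in N}|y_i-\eta_i|\le\Big(\frac12-\eps\Big)\gamma .
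\]
\item[(ii)] For a designated essential SME $i$, it is NP-hard to distinguish the case $\eta_i\le\eps\,v(N)$ from the case $\eta_i\ge(\frac12-\eps)\,v(N)$.
\end{description}
\end{theorem}

The constant $1/2$ is therefore optimal in both Theorem~\ref{th:rules}(ii) and Proposition~\ref{prop:round}. Each coalition in these situations has at most four candidate plans, so the difficulty is unrelated to selecting the exporters.

The two complementary SMEs in the proof are both idle, and they play different roles. The smaller one can replace any group of firms that fits within its capacity. This limits what each such group can earn above its margins, and so ties the nucleolus to a knapsack problem. A chain of firms multiplies a one-unit difference in the knapsack optimum by $5/4$ at each link. The larger idle SME adds up many copies of the amplified difference and passes it to a large population of identical firms. Depending on the knapsack optimum, the claims of these firms lie either all near $L_i$ or all near $U_i$.

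\section{Numerical Examples}

\begin{example}\label{ex:source}
All five examples of \citet{GHM} satisfy the condition of Corollary~\ref{cor:exact}. Table~\ref{tab:source} gives the claims and the Talmud awards. The last four rows agree with the nucleoli reported there, and none is reported for the first.
\end{example}

\begin{table}[h]
\centering
\begin{tabular}{c|c c c c}
\hline
Example & $v(N)$ & $r^u\bar s$ & $U$ & $\eta=\Tal(v(N),U)$\\
\hline
1 & 1383 & 70 & $(349,946,558)$ & $(192\frac13,789\frac13,401\frac13)$\\
2 & 13 & 30 & $(7.5,7.5,4)$ & $(5.5,5.5,2)$\\
3 & 169 & 100 & $(59,65,65,30)$ & $(46.5,52.5,52.5,17.5)$\\
4 & 261 & 60 & $(50,47,740,480)$ & $(25,23.5,106.25,106.25)$\\
5 & 140 & 0 & $(980,259,71,63)$ & $(36.5,36.5,35.5,31.5)$\\
\hline
\end{tabular}
\caption{The examples of \citet{GHM} as bankruptcy problems}
\label{tab:source}
\end{table}

\citet{GHM} notice that the nucleolus is close to their rules in their Example~3, but treats the largest essential firm much worse in Examples~4 and~5. The two branches of the Talmud rule explain this. In Example~3 the profit exceeds half the total claim, so losses are equalized. In Examples~4 and~5 it does not, so awards are equalized up to the half-claims. Corollary~\ref{cor:exact} also shows that the complementary SME can stably receive up to $30$, $47$ and $71$ in these three examples. The tax rates used there give it at most $9.35$, $17.93$ and $7.24$.

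\begin{example}\label{ex:idle}
Let $Q=(10,2,2,4)$, $c=(40,17,17,52)$, $p=10$, $r^u=20$ and $\um=14$. Then $\Delta=(60,3,3,-12)$ and $v(N)=66$. SME 4 is idle, $\gamma=12$, $U=(192,15,15,0)$ and $L=(180,3,3,0)$.

On the core, $\{4\}$ and $\{1,2,3\}$ have excess zero, and the excesses of $\{2\}$, $\{3\}$ and $\{1,4\}$ sum to $18$. The last three all equal $6$ only at $(54,6,6,0)$, where every remaining non-empty proper coalition has excess at least $6$. Hence
\[
\eta=(54,6,6,0)=\Tal\big(66,(192,12,12,0)\big).
\]
In comparison, $\Tal(66,U)=(51,7.5,7.5,0)$, $\tau^{\rm mid}=(57,4.5,4.5,0)$ and $\tau^{\rm st}=(63,1.5,1.5,0)$. SMEs 2 and 3 cannot sustain their upper claims because SME 4 replaces both as cheaply as it replaces one.
\end{example}

\section{Conclusions}

Sharing the profit of an export consortium is a bankruptcy problem, up to the loss of one idle firm per claim. When all potential SMEs export, the core and the nucleolus have closed forms. Otherwise the Talmud rule still gives a stable allocation, as well as an estimate of the nucleolus whose worst-case constant cannot be improved in polynomial time unless $\mathrm{P}=\mathrm{NP}$.

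Our lower bound uses capacities of very different magnitudes and a large penalty, so it does not concern situations with small integer data. Two questions remain open. The first is whether a mean error of $\gamma/2$ can be achieved efficiently by an allocation in the core. The second is to find the best constant when there is exactly one complementary SME.

\begin{thebibliography}{99}
\bibitem[Arin and Feltkamp(1997)]{AF} Arin, J. and Feltkamp, V. (1997). The nucleolus and kernel of veto-rich transferable utility games. \emph{International Journal of Game Theory}, 26:61--73.
\bibitem[Aumann and Maschler(1985)]{AM} Aumann, R. J. and Maschler, M. (1985). Game theoretic analysis of a bankruptcy problem from the Talmud. \emph{Journal of Economic Theory}, 36:195--213.
\bibitem[Elkind et al.(2009)]{Elkind} Elkind, E., Goldberg, L. A., Goldberg, P. W., and Wooldridge, M. (2009). On the computational complexity of weighted voting games. \emph{Annals of Mathematics and Artificial Intelligence}, 56:109--131.
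\bibitem[Est\'evez-Fern\'andez et al.(2017)]{EF} Est\'evez-Fern\'andez, A., Borm, P., Fiestras-Janeiro, M. G., Mosquera, M. A., and S\'anchez-Rodr\'iguez, E. (2017). On the 1-nucleolus. \emph{Mathematical Methods of Operations Research}, 86:309--329.
\bibitem[Garey and Johnson(1979)]{GJ} Garey, M. R. and Johnson, D. S. (1979). \emph{Computers and Intractability}. Freeman.
\bibitem[Gong et al.(2021)]{Gong} Gong, D., Dietzenbacher, B., and Peters, H. (2021). Two-bound core games and the nucleolus. GSBE Research Memorandum 020, Maastricht University.
\bibitem[Guardiola et al.(2024)]{GHM} Guardiola, L., Hezarkhani, B., and Meca, A. (2024). Cooperative agri-food export under minimum quantity commitments. arXiv:2403.11633.
\bibitem[Ibarra and Kim(1975)]{IK} Ibarra, O. H. and Kim, C. E. (1975). Fast approximation algorithms for the knapsack and sum of subset problems. \emph{Journal of the ACM}, 22:463--468.
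\bibitem[K\"onemann and Toth(2020)]{KT} K\"onemann, J. and Toth, J. (2020). A general framework for computing the nucleolus via dynamic programming. arXiv:2005.10853.
\bibitem[Maschler et al.(1979)]{MPS} Maschler, M., Peleg, B., and Shapley, L. S. (1979). Geometric properties of the kernel, nucleolus, and related solution concepts. \emph{Mathematics of Operations Research}, 4:303--338.
\bibitem[O'Neill(1982)]{ONeill} O'Neill, B. (1982). A problem of rights arbitration from the Talmud. \emph{Mathematical Social Sciences}, 2:345--371.
\bibitem[Pashkovich(2018)]{Pashkovich} Pashkovich, K. (2018). Computing the nucleolus of weighted voting games in pseudo-polynomial time. arXiv:1810.02670.
\bibitem[Quant et al.(2005)]{Quant} Quant, M., Borm, P., Reijnierse, H., and van Velzen, B. (2005). The core cover in relation to the nucleolus and the Weber set. \emph{International Journal of Game Theory}, 33:491--503.
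\bibitem[Schmeidler(1969)]{Schmeidler} Schmeidler, D. (1969). The nucleolus of a characteristic function game. \emph{SIAM Journal on Applied Mathematics}, 17:1163--1170.
\end{thebibliography}

\newpage
\section*{Appendix - Proofs}

\begin{proof}[Proof of Lemma \ref{lem:exchange}]
The bound $w(S+i)-w(S)\ge\max\{0,\Delta_i\}$ follows from the definition of $w$ and from \eqref{eq:marg}. It remains to prove the bound $U_i-\gamma$. Put $A=R^N$. If $i\notin A$ then $U_i=0$, so assume $i\in A$. Let $B$ be an optimal plan for $S$. Since $B\subseteq N^P$ and $N^E\subseteq A$, every member of $B\setminus A$ is idle.

It suffices to find $A'\subseteq N-i$ and $B'\subseteq S+i$ with
\begin{equation}\label{eq:swap}
f(A')+f(B')\ge f(A)+f(B)-\gamma ,
\end{equation}
because then $w(S+i)-w(S)\ge f(B')-f(B)\ge f(A)-f(A')-\gamma\ge U_i-\gamma$. For $J\subseteq B\setminus A$, put
\[
A_J=(A-i)\cup J\subseteq N-i,\qquad B_J=(B\setminus J)+i\subseteq S+i .
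\]

\noindent[Case 1: $Q(B\setminus A)\le Q_i$.] Take $J=B\setminus A$. The pair $(A_J,B_J)$ has the same total margin and total volume as $(A,B)$. Moreover $Q(B)\le Q(A_J)\le Q(A)$, because $B\subseteq A_J$ and $Q(J)\le Q_i$. The penalty is convex in the volume, so the total penalty does not increase. Thus \eqref{eq:swap} holds.

\medskip
\noindent[Case 2: $Q(B\setminus A)>Q_i$.] Adding members of $B\setminus A$ one at a time, we find $J$ and $J'=J+k\subseteq B\setminus A$ with $Q(J)\le Q_i<Q(J')$. We compare two pairs with $(A,B)$.

In the pair $(A_{J'},B_J)$, neither volume has decreased and the total margin has changed by $\Delta_k$. The total profit falls by at most $-\Delta_k$.

In the pair $(A_J,B_{J'})$, the volumes have decreased by $Q_i-Q(J)\ge0$ and $Q(J')-Q_i>0$, which sum to $Q_k$. The total margin has changed by $-\Delta_k$. The total profit falls by at most $\Delta_k+r^uQ_k=\delta_k$.

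Since $k$ is idle, the better of the two pairs satisfies \eqref{eq:swap}.

\medskip
Finally, taking $S=N-i$ gives $L_i\le U_i$.
\end{proof}

We prove Lemma~\ref{lem:talmud} next, since Theorem~\ref{th:structure} uses it.

\begin{proof}[Proof of Lemma \ref{lem:talmud}]
(i) and (ii). Suppose $x_k=\min\{d_k/2,\lambda\}$ for all $k$. For $i\ne j$, either $d_j-x_j=x_j$ or $d_j-x_j\ge x_j=\lambda\ge x_i$. In both cases $\min\{x_i,d_j-x_j\}=\min\{x_i,x_j\}$, which gives \eqref{eq:cg}. The system \eqref{eq:cg} is invariant under $x\mapsto d-x$, so it also holds on the second branch of the Talmud rule.

Now let $0\le d'_j-d_j\le\zeta$ for all $j$. Let $x$ and $x'$ be any vectors with sum $E$ that satisfy \eqref{eq:cg} for $d$ and $d'$, respectively. If $x_i<x_i'-\zeta$, choose $j$ with $x_j>x'_j$. Then
\[
\min\{x_i,d_j-x_j\}<\min\{x'_i,d'_j-x'_j\}=\min\{x'_j,d'_i-x'_i\}<\min\{x_j,d_i-x_i\},
\]
contradicting \eqref{eq:cg}. This proves (ii), and the case $\zeta=0$ gives uniqueness in (i).

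(iii). Put $u=\Tal(E,d')-\Tal(E,d)$ and $g=d'-d$, so that $u(N)=0$. Let $u_i$ be the largest and $u_j$ the smallest coordinate of $u$. If $u_i\le\zeta/2$, then $\|u\|_1=2\sum_ku_k^+\le n\zeta$. The case $u_j\ge-\zeta/2$ is symmetric. So assume $u_i>\zeta/2$ and $u_j<-\zeta/2$.

In passing from $d$ to $d'$, the left side of \eqref{eq:cg} changes by at least $\min\{u_i,g_j-u_j\}$, and the right side by at most $\max\{u_j,g_i-u_i\}$. If $u_i-u_j>2\zeta$, both numbers in this minimum exceed both numbers in this maximum, which is impossible. Hence $u_i-u_j\le2\zeta$. From $\sum_k(u_i-u_k)(u_k-u_j)\ge0$ and $u(N)=0$ we obtain
\[
\sum_ku_k^2\le -n\,u_iu_j\le n\zeta^2 .
\]
The Cauchy--Schwarz inequality gives $\|u\|_1\le n\zeta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:structure}]
(i). Let $x\in\mathcal{B}(v(N),L)$ and $S\subseteq N$. Adding the members of $N\setminus S$ one at a time, Lemma~\ref{lem:exchange} gives $w(N)-w(S)\ge L(N\setminus S)\ge x(N\setminus S)$. Thus $x(S)\ge w(S)$. As $x(S)\ge0$, we get $x(S)\ge v(S)$. In particular, the core is non-empty. Conversely, any core allocation satisfies $x_i\ge v(\{i\})\ge0$ and $x_i\le v(N)-v(N-i)\le U_i$.

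(ii). Define
\begin{equation}\label{eq:sigma}
\sigma_i=\min_{S\subseteq N-i}\{\eta(S)-w(S)\},\qquad d_i=\eta_i+\sigma_i .
\end{equation}
Taking $S=N-i$ shows that $d_i\le U_i$. For any $S\subseteq N-i$, the core inequality for $S+i$ and Lemma~\ref{lem:exchange} give
\[
\eta_i+\eta(S)-w(S)\ge w(S+i)-w(S)\ge L_i .
\]
Hence $d_i\ge L_i$. By Lemma~\ref{lem:talmud}(i), it remains to show that
\begin{equation}\label{eq:balance}
\min\{\eta_i,\sigma_j\}=\min\{\eta_j,\sigma_i\}\quad\text{for all }i\ne j.
\end{equation}

We have $\eta\ge0$ and $\eta(S)-v(S)=\min\{\eta(S),\eta(S)-w(S)\}$. Therefore $e_{ij}\ge\min\{\eta_i,\sigma_j\}$. Suppose that $\min\{\eta_i,\sigma_j\}>\min\{\eta_j,\sigma_i\}$.

If $\eta_j\le\sigma_i$, the coalition $\{j\}$ gives $e_{ji}\le\eta_j<e_{ij}$.

If $\sigma_i<\eta_j$, then $\sigma_i<\sigma_j$, so a set $S$ attaining $\sigma_i$ must contain $j$. This set gives $e_{ji}\le\eta(S)-v(S)\le\sigma_i<e_{ij}$.

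Both cases contradict \eqref{eq:kernel}. Exchanging $i$ and $j$ completes the proof of \eqref{eq:balance}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:exact}]
For $i\in N^P$, equation \eqref{eq:marg} gives
\[
f(N^P)-f(N^P-i)=\Delta_i+r^u(Q_i-\bar s)^+=\max\{\Delta_i,\delta_i-r^u\bar s\}.
\]
These numbers are all non-negative exactly when $r^u\bar s\le\delta_k$ for every $k\in N^C$. So the condition is necessary for the optimality of $N^P$.

Suppose that it holds. The increments in \eqref{eq:marg} do not increase as $R$ grows, so $f$ is non-decreasing on the subsets of $N^P$. Hence $w(S)=f(S^P)$ for all $S$. This proves that $N^P$ is optimal and gives the formula for $U$. Choosing $R^N=N^P$ gives $\gamma=0$ and $L=U$, and Theorem~\ref{th:structure} yields the core and the nucleolus. The last assertion follows from the description of the core and $U(N^E)\ge v(N)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rules}]
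Write $\eta=\Tal(v(N),d)$ as in Theorem~\ref{th:structure}. The vector $\tau^{\rm st}$ lies in $\mathcal{B}(v(N),L)$, and hence in the core. Since $0\le d_j-L_j\le\gamma$ for all $j$, Lemma~\ref{lem:talmud}(ii) gives $\tau^{\rm st}_i\ge\eta_i-\gamma$. The other bound in (i) is the property of Talmud awards noted in Section~3. Since $|d_j-(L_j+U_j)/2|\le\gamma/2$ for all $j$, Lemma~\ref{lem:talmud}(iii) gives (ii). For (iii), the $n+1$ plans determine $v(N)$, $\gamma$, $U$ and $L$, and an optimal plan for $S$ can be found by enumerating the subsets of $S^C$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:round}]
If $N^C=\emptyset$, use Corollary~\ref{cor:exact}. Otherwise put $\mu=\eps\Gamma/(2n)$ and round each complementary margin down to a multiple of $\mu$. Let $w'(S)$ be the best rounded profit over the sets $R$ with $S^E\subseteq R\subseteq S^P$. Then $w-n\mu\le w'\le w$. A subset of $S^C$ has one of $O(n^2/\eps)$ rounded total margins. The usual knapsack recursion finds the largest volume for each of them, and so computes $w'(S)$ in polynomial time.

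Put
\[
E'=w'(N)^+,\qquad \hat d_i=\max\{0,\ \Delta_i,\ w'(N)-w'(N-i)-\Gamma/2\},
\]
and return $y=\Tal(E',\hat d)$. This is well defined because $\hat d(N)\ge\Delta(N^E)\ge v(N)\ge E'$.

The claims $d$ of Theorem~\ref{th:structure} satisfy $U_i-\Gamma\le d_i\le U_i$ and $d_i\ge\Delta_i^+$. Hence $|\hat d_i-d_i|\le\Gamma/2+n\mu$. Monotonicity in the estate gives $\|y-\Tal(v(N),\hat d)\|_1=v(N)-E'\le n\mu$. By Lemma~\ref{lem:talmud}(iii),
\[
\tfrac1n\|y-\eta\|_1\le\Gamma/2+n\mu+\mu\le(\tfrac12+\eps)\Gamma.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:hard}]
We may assume that $\eps$ is rational, and we put $\eps'=\eps/2$. We reduce from \textsc{Subset Sum} with positive integers, which is NP-complete \citep{GJ}. Double all the numbers and the target, call the new target $t$, and append the number $t-1$. Let $s_1,\dots,s_q$ be the resulting numbers, and let $\Sigma>t$ be their sum. By parity, the largest subset sum not exceeding $t$ is $t-\xi$, where
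\[
\xi=0\ \text{ for a yes-instance},\qquad \xi=1\ \text{ for a no-instance}.
\]
We construct a CE-situation without knowing $\xi$, and then express its nucleolus in terms of $\xi$.

\medskip
\noindent[Step 1: The amplifier.] Let $K$ be the least integer with $(5/4)^K\ge\Sigma$. Define
\begin{align*}
&\theta_{-1}=0, &&\theta_k=\tfrac12(5/4)^k &&(0\le k\le K),\\
&u_0=\Sigma, &&u_k=2^{k-1}(2\Sigma-t) &&(1\le k\le K+1),\\
&g_{K+1}=\theta_K/2, &&g_k=3\Sigma(K+1-k) &&(0\le k\le K).
\end{align*}
Then $\Sigma/2\le\theta_K\le\Sigma$, and the $u_k$ are strictly increasing. Put
\[
W=3u_{K+1},\qquad a=2g_0+2\Sigma,\qquad \kappa=\Big\lceil\frac{2(K+2)a}{\eps'\theta_K}\Big\rceil,\qquad b=\frac{\kappa\theta_K}{2}+(K+2)a .
\]
Let $P$ consist of the players in the following table, with $\kappa$ identical copies of $h_{K+1}$ and one of every other player.
\[
\begin{array}{l|c|c|c}
\text{player }j & Q_j & z_j & \beta_j\\ \hline
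\text{item } i\ \ (1\le i\le q) & s_i & s_i & s_i+g_0+\Sigma\\
\ell_0 & \Sigma-t & \xi/2 & g_0+t\\
\ell_k\ \ (1\le k\le K) & u_k & \xi\theta_{k-1}/4 & g_k\\
h_k\ \ (0\le k\le K+1) & W-u_k & g_k-\xi\theta_{k-1}/2 & 2g_k+\Sigma
\end{array}
\]
The numbers $Q_j$ and $\beta_j$ do not depend on $\xi$, and $0<\beta_j<a$. The \emph{premiums} $z_j\ge0$ are used only in the analysis. Call the items and the $\ell_k$ \emph{light}, and the $h_k$ \emph{heavy}. Call a set $T$ \emph{small} if $Q(T)\le W$. We claim that, for every $j\in P$,
\begin{equation}\label{eq:amp}
z_j+V_j=\beta_j,\qquad\text{where }V_j=\max\{z(T): j\in T\subseteq P,\ T\text{ small}\}.
\end{equation}

We use two observations.
\begin{description}
\item[(A)] For $1\le k\le K+1$, the items together with $\ell_0,\dots,\ell_{k-1}$ have total capacity $u_k$ and total premium $\Sigma+\xi\theta_{k-1}$. This follows by induction on $k$. In particular, all light players together have premium at most $2\Sigma$.
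\item[(B)] For $0\le k\le K$, a small set containing none of $h_0,\dots,h_k$ has premium at most $z_{h_k}$. Indeed, it contains at most one heavy player, since each has capacity at least $2W/3$. Also $z_{h_k}\ge z_{h_{k+1}}+2\Sigma$. For $k<K$ this holds because $z_{h_k}\ge g_k-\Sigma/2=g_{k+1}+5\Sigma/2$. For $k=K$ it holds because $z_{h_K}\ge5\Sigma/2$ and $z_{h_{K+1}}\le\Sigma/2$.
\end{description}
We now compute $V_j$ for each type of player.
\begin{itemize}
\item The companions of $h_0$ in a small set have total capacity at most $\Sigma<u_1$. They are therefore items or $\ell_0$, whose premiums do not exceed their capacities. So $V_{h_0}=g_0+\Sigma$, attained by $h_0$ with all the items. By (B), the same set gives $V_i=g_0+\Sigma$ for every item $i$.
\item For $k\ge1$, the companions of $h_k$ have total capacity at most $u_k$. They form a subset of the players in (A), or consist of $\ell_k$ alone (if $k\le K$). As $z_{\ell_k}\le\Sigma$, we get $V_{h_k}=z_{h_k}+\Sigma+\xi\theta_{k-1}$.
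\item Together, $\ell_0$ and $h_0$ leave capacity $t$, which only items can use. By (B), sets without $h_0$ do no better. So $V_{\ell_0}=g_0+\xi/2+(t-\xi)$.
\item For $1\le k\le K$, player $\ell_k$ does not fit with any of $h_0,\dots,h_{k-1}$, and $\{\ell_k,h_k\}$ has capacity exactly $W$. By (B), $V_{\ell_k}=z_{h_k}+z_{\ell_k}$.
\end{itemize}
In each case, adding $z_j$ gives $\beta_j$. This proves \eqref{eq:amp}.

Write $Z^\xi=z(P)$. The copies of $h_{K+1}$ contribute $(1-\xi)\kappa\theta_K/2$ to this sum. The other players contribute at most $2\Sigma+(K+1)g_0\le(K+1)a$. The choice of $\kappa$ gives $(K+2)a\le\eps'b$. Therefore
\begin{equation}\label{eq:Z}
0\le Z^\xi\le b-a,\qquad Z^0\ge(1-\eps')b,\qquad Z^1\le\eps'b .
\end{equation}

\medskip
\noindent[Step 2: The CE-situation.] Give each $j\in P$ the margin $\Delta_j=a-\beta_j\in(0,a)$, and add the following players.
\begin{itemize}
\item A set $F$ of $\nu=\lceil(|P|+4)/\eps'\rceil$ \emph{followers}, each with capacity $W+1$ and margin $b$. Put $X=P\cup F$.
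\item A \emph{leader} $0$, with capacity $Q(X)+W+1$ and margin $4b$.
\item A player $j_a$ with capacity $W$ and margin $-a$, and a player $j_b$ with capacity $Q(X)$ and margin $-b$.
\end{itemize}
Set
\[
\um=Q_0+Q(X),\qquad \Pi=4b+\Delta(X),\qquad r^u=2\Pi,\qquad p=4b,\qquad c_j=pQ_j-\Delta_j .
\]
All capacities are positive integers below $\um$, and all costs are non-negative. We have $K=O(\log\Sigma)$, $\kappa=O(K^2/\eps)$ and $n=\nu+|P|+3$. All numbers have polynomial encoding length, so the construction takes polynomial time.

The players in $X+0$ are essential and meet the MQC exactly. Hence $R^N=X+0$ and $v(N)=\Pi$. The players $j_a$ and $j_b$ have adjusted margins at least $r^u-b\ge b>a$. They are therefore complementary and idle, and $\gamma=\Gamma=b$.

A plan that misses the MQC does so by at least one unit, and earns at most $\Pi-r^u=-\Pi$. Since $Q(N-0)=\um-1$, it follows that
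\begin{equation}\label{eq:veto}
w(S)\le-\Pi\quad\text{whenever }0\notin S.
\end{equation}
For non-empty $T\subseteq X$, let $H(T)=a$ if $T$ is small and $H(T)=b$ otherwise. This is the least cost of replacing the volume of $T$ by idle capacity. Since $\Pi-\Delta(T)-b\ge3b$, replacing it is better than missing the MQC. Thus
\begin{equation}\label{eq:G}
w(N\setminus T)=\Pi-G(T),\qquad\text{where }G(T)=\Delta(T)+H(T).
\end{equation}

\medskip
\noindent[Step 3: Equations for the nucleolus.] The idle players have upper claim zero, so $\eta_{j_a}=\eta_{j_b}=0$. Core membership and \eqref{eq:G} give $\eta_0\ge w(N\setminus X)=3b$, and $\eta_j\le U_j=G(\{j\})\le2b$ for $j\in X$. With $\sigma$ as in \eqref{eq:sigma}, inequality \eqref{eq:veto} gives $\sigma_0\ge\Pi$. For $j\in X$, equation \eqref{eq:balance} then reads
\[
\min\{\eta_0,\sigma_j\}=\min\{\eta_j,\sigma_0\}=\eta_j .
\]
As $\eta_0>\eta_j$, we conclude that $\sigma_j=\eta_j<\Pi$. By \eqref{eq:veto}, a set attaining $\sigma_j$ contains the leader. We may add $j_a$ and $j_b$ to it, since they are unpaid and $w$ is monotone. It then has the form $N\setminus T$ with $j\in T\subseteq X$. By \eqref{eq:G}, the restriction of $\eta$ to $X$ solves
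\begin{equation}\label{eq:system}
x_j=\min\{G(T)-x(T): j\in T\subseteq X\}\qquad(j\in X).
\end{equation}

This system has at most one solution. Suppose that $x\ne x'$ are solutions. Among the coordinates where they differ, choose $j$ minimizing $\min\{x_j,x'_j\}$, say with $x_j<x'_j$. Choose $T\ni j$ with $G(T)-x(T)=x_j$. By \eqref{eq:system}, every $i\in T$ has $x_i\le x_j$. The choice of $j$ then forces $x'_i\ge x_i$ for every $i\in T$. So $x'(T)>x(T)$, and $x'_j\le G(T)-x'(T)<x_j$, a contradiction.

\medskip
\noindent[Step 4: The solution.] Extend $z$ to the followers by $z_j=-Z^\xi/2$, and put $x_j=\Delta_j+z_j$ for $j\in X$. Then $G(T)-x(T)=H(T)-z(T)$. We verify \eqref{eq:system}.

Let $j\in P$. By \eqref{eq:amp}, $x_j=a-V_j\le a$. Small sets contain no follower, so the minimum over small sets containing $j$ is $a-V_j=x_j$. Every other set gives at least $b-Z^\xi\ge a$, by \eqref{eq:Z}.

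Let $j\in F$. No set containing $j$ is small. Premiums are non-negative on $P$ and non-positive on $F$, so the minimum is attained at $T=P+j$. It equals $b-Z^\xi/2=x_j$.

By Step 3 and efficiency, the nucleolus is the vector $x^\xi$ given by
\[
x^\xi_j=\Delta_j+z_j\ \ (j\in P),\qquad x^\xi_j=b-\frac{Z^\xi}{2}\ \ (j\in F),\qquad x^\xi_0=4b+\frac{(\nu-2)Z^\xi}{2},
\]
with zero for the idle players. Both candidates $x^0$ and $x^1$ can be computed in polynomial time, by substituting $0$ and $1$ for $\xi$ in these formulas.

\medskip
\noindent[Step 5: The gaps.] The choice of $\nu$ gives $|P|+4\le\eps'\nu$, so $\nu-1=n-(|P|+4)\ge(1-\eps')n$. Counting only the followers and the leader, \eqref{eq:Z} gives
\[
\|x^0-x^1\|_1\ge(\nu-1)(Z^0-Z^1)\ge(1-\eps')(1-2\eps')\,nb>(1-2\eps)\,n\gamma .
\]
A vector $y$ with $\|y-\eta\|_1\le(\frac12-\eps)n\gamma$ is therefore strictly closer to the correct candidate than to the other one. It determines $\xi$, which proves (i).

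For (ii), note that $\nu b\le\Pi\le(\nu+|P|+4)b\le(1+\eps')\nu b$ and $4\le\eps'\nu$. If $\xi=1$, then
\[
\eta_0\le4b+\tfrac12\eps'\nu b\le\tfrac32\eps'\nu b\le\eps\,\Pi .
\]
If $\xi=0$, then $Z^0\le4b$ gives
\[
\eta_0\ge\tfrac12\nu Z^0\ge\frac{1-\eps'}{2(1+\eps')}\,\Pi\ge\Big(\frac12-\eps\Big)\Pi .
\]
Since $\Pi=v(N)$, this proves (ii) with the leader as the designated SME.
\end{proof}

\end{document}
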